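\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\XX{\mathcal{X}}
\def\Pr{\mathbb{P}}
\def\piZ{\pi^{\Z}}
\def\vol{\mathop{\rm vol}\nolimits}

\begin{document}

\title{Sterne's Method for Several Parameters\\ --
The Exact Loss of Monotonicity for Log-Concave Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
In a discrete one-parameter exponential family with strictly log-concave weights, the values of Sterne's p-value function at its jumps decrease away from its maximum (D\"umbgen 2021). We determine how much of this monotonicity survives with $d$ parameters. Take an exponential family of log-concave Lebesgue densities on $\R^d$, and follow a ray from a natural parameter for which the observation is a mode. We prove that once the p-value has dropped to $\alpha$, it never again exceeds $\alpha\sum_{j<d}\log(1/\alpha)^j/j!$. For every $d\ge2$ and $\alpha\in(0,1)$ this bound is best possible, and Sterne's confidence set can have arbitrarily many components. If the coordinates are independent, the set is star-shaped. For the corresponding families on $\Z^d$ the bound holds up to discretization errors, and it is sharp as these tend to zero. Without the error terms there is no nontrivial bound on $\Z^d$ for $d\ge2$.

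\paragraph{AMS subject classification:} 62F25, 60E15, 52A40.

\paragraph{Key words:}
Exponential family, gamma distribution, highest density region, localization lemma, log-concavity, minimum volume confidence set, star-shaped set.

\section{Introduction}

Sterne (1954) obtained confidence sets by accepting, for each parameter, the most probable outcomes. These sets can have gaps, and the p-value function behind them is irregular; see Crow (1956), Fay (2010) and Thulin and Zwanzig (2017). D\"umbgen (2021, Theorem~1(b)) found a monotonicity property which makes them tractable nevertheless. In any exponential family on the integers with strictly log-concave weights, the p-values at the successive jumps decrease as the parameter moves away from the maximum. Hence the outermost points of the confidence set can be located by binary search.

The method makes sense in any dimension. For contingency tables it goes back to the test of Freeman and Halton (1951). For multinomial data it gives the level set regions of Chafa\"i and Concordet (2009), whose average volume is minimal (Malloy et al.\ 2021). Lin et al.\ (2022) exhibit a disconnected multinomial region and attribute such behavior to the jumps of the p-value function; see also Lin et al.\ (2026). For continuous families with one parameter, Bar-Lev and Hoessly (2026) compare Sterne's p-value with other two-sided p-values. We know of no earlier result on monotonicity in general log-concave families with several parameters.

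It turns out that there is an obstruction to monotonicity which has nothing to do with jumps, and that its size can be found exactly. Section~\ref{Setting} introduces the models. Section~\ref{Results} contains a sharp inequality for log-concave densities, a monotonicity theorem for products of such densities, and the consequences for lattice families. The examples which rule out any improvement are constructed in Section~\ref{Examples}. All theorems are proved in Section~\ref{Proofs}.

\section{The general setting}
\label{Setting}

Let $w:\R^d\to[0,\infty)$ be upper semicontinuous and log-concave, and let $\XX:=\{w>0\}$ have nonempty interior. Suppose that $w(y)e^{\theta^\top y}$ is integrable for every $\theta\in\R^d$. We write $|\cdot|$ for the Euclidean norm.

\paragraph{Continuous families.}
Let $P_\theta$ be the distribution with Lebesgue density $f_\theta(y)\propto w(y)e^{\theta^\top y}$. For an observation $x\in\XX$, Sterne's p-value and $(1-\alpha)$-confidence set are
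\[
	\pi(x,\eta) \ := \ \int 1_{[f_\eta(y)\le f_\eta(x)]}f_\eta(y)\,dy ,
	\qquad
	C_\alpha(x) \ := \ \{\eta\in\R^d:\pi(x,\eta)>\alpha\} .
\]
We call $\theta_x\in\R^d$ a \emph{center} for $x$ if $x$ maximizes $f_{\theta_x}$, so that $\pi(x,\theta_x)=1$. Every interior point of $\XX$ has a center, and $\theta_x=-\nabla\log w(x)$ if this gradient exists. Given $\theta_x$ and $\eta$, we write
\[
	\eta(s) \ := \ \theta_x+s(\eta-\theta_x), \qquad 0<s\le1 .
\]

\paragraph{Lattice families.}
If $x\in\XX\cap\Z^d$, we also consider the probability weights proportional to $w(y)e^{\theta^\top y}$, $y\in\Z^d$. Their p-value, with a sum in place of the integral, is denoted by $\piZ(x,\eta)$. For $d=1$ this covers the families of D\"umbgen (2021). Here are two examples in higher dimensions.

\paragraph{Multinomial distributions.}
With $n$ trials and $d+1$ categories, put $y_0:=n-\sum_{i=1}^dy_i$ and $w(y):=\prod_{i=0}^d\Gamma(y_i+1)^{-1}$ on the simplex where all $y_i\ge0$. This function is log-concave because $\Gamma$ is log-convex.

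\paragraph{Contingency tables.}
A table with $I$ rows, $J$ columns and fixed positive margins has $d=(I-1)(J-1)$ free entries. Here $w(y):=\prod_{i,j}\Gamma(y_{ij}+1)^{-1}$ on the polytope of nonnegative tables with these margins, and $\theta$ is a vector of log-odds ratios.

\section{Analytical properties of the p-value function}
\label{Results}

\subsection{Continuous families}

Let $G_d$ be the distribution function of the gamma distribution with shape $d$ and scale one. For $\alpha\in(0,1]$ define
\[
	\Psi_d(\alpha) \ := \ 1-G_d\bigl(\log(1/\alpha)\bigr)
	\ = \ \alpha\sum_{j=0}^{d-1}\frac{\log(1/\alpha)^j}{j!} .
\]
With $\Psi_d(0):=0$, this is an increasing bijection of $[0,1]$. For $\alpha>1$ we put $\Psi_d(\alpha):=1$.

\begin{Theorem}
\label{Upper}
Let $x\in\XX$ have center $\theta_x$, and let $\eta\in\R^d$ and $0<s<1$.

\noindent\textbf{(a)} \ The p-value function satisfies
\[
	\pi(x,\eta) \ \le \ \Psi_d\bigl(\pi(x,\eta(s))\bigr) .
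\]

\noindent\textbf{(b)} \ If $w(y)=\prod_{i=1}^dw_i(y_i)$, then $\pi(x,\eta)\le\pi(x,\eta(s))$. In this case all sets $C_\alpha(x)$, $0<\alpha<1$, are star-shaped with respect to $\theta_x$.
\end{Theorem}

Since $\Psi_1(\alpha)=\alpha$, the case $d=1$ is the continuous counterpart of D\"umbgen's theorem. The next result shows that for $d\ge2$ the function $\Psi_d$ cannot be lowered at any point. Moreover, the p-value may rise by almost the full amount any number of times, and the low values cannot be avoided by leaving the ray. We write points of $\R^d$ as pairs in $\R\times\R^{d-1}$.

\begin{Theorem}
\label{Lower}
Let $d\ge2$, $m\ge1$ and $0<\alpha<\beta<\Psi_d(\alpha)$. There exist a function $w$ with compact support, an interior point $x$ of $\XX$ and numbers $\tau_0<\tau_1<\cdots<\tau_{2m}$ such that $\theta_x=(\tau_0,0)$ is a center for $x$ and, for $1\le k\le2m$,
\begin{equation}
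\label{Oscillation}
	\sup_{\zeta\in\R^{d-1}}\pi\bigl(x,(\tau_k,\zeta)\bigr) \ < \ \alpha
	\quad\text{if $k$ is odd},
	\qquad
	\pi\bigl(x,(\tau_k,0)\bigr) \ > \ \beta
	\quad\text{if $k$ is even}.
\end{equation}
In particular, $C_\gamma(x)$ has at least $m+1$ connected components for every $\gamma\in[\alpha,\beta]$.
\end{Theorem}

\paragraph{Filling the gaps.}
For one parameter it is customary to report the smallest interval containing Sterne's set. For several parameters one can report the star-shaped hull $S_\beta(x)$, the union of all segments from $\theta_x$ to points of $C_\beta(x)$. Theorem~\ref{Upper}~(a) says that
\begin{equation}
\label{Sandwich}
	C_\beta(x) \ \subset \ S_\beta(x) \ \subset \ C_{\alpha_d(\beta)}(x) ,
	\qquad
	\alpha_d(\beta) \ := \ \Psi_d^{-1}(\beta) \ = \ \exp\bigl(-\chi^2_{2d;1-\beta}/2\bigr) ,
\end{equation}
where $\chi^2_{2d;1-\beta}$ is the $(1-\beta)$-quantile of $\chi^2_{2d}$. By Theorem~\ref{Lower}, no other way of filling the gaps has a better guarantee: if $\alpha_d(\beta)<\alpha<\beta$, there need not be any connected set between $C_\beta(x)$ and $C_\alpha(x)$.

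\paragraph{Searching along a ray.}
Suppose that we look for the last point of $C_\beta(x)$ on a ray from $\theta_x$. As soon as a p-value of at most $\alpha_d(\beta)$ is met, the rest of the ray may be discarded. No larger threshold is valid for all log-concave families. Table~\ref{Numbers} gives some values. For instance, with five parameters a p-value of $0.05$ can be followed by one above $0.81$.

\begin{table}[h]
\[
	\begin{array}{|c||c|c|c|c|c|} \hline
	d & 1 & 2 & 3 & 4 & 5 \\\hline
	\Psi_d(0.05)   & 0.05 & 0.1998 & 0.4241 & 0.6482 & 0.8160 \\\hline
	\alpha_d(0.05) & 0.05 & 0.0087 & 0.0018 & 0.00043 & 0.00011 \\\hline
	\end{array}
\]
\caption{The optimal constants at the level $0.05$.}
\label{Numbers}
\end{table}

The gamma distribution is known to be extremal for the fluctuations of $-\log f(X)$ under a single log-concave density $f$; see Fradelizi et al.\ (2016). Results of that kind bound $\pi(x,\eta)$ in terms of $f_\eta(x)/\max f_\eta$. They do not give Theorem~\ref{Upper}, because for nearly uniform densities this ratio is close to one even when the p-values are tiny.

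Note that $\Psi_d$ is optimal among bounds which do not depend on $s$. The examples below have $s$ close to one, and we have not determined the best bound for a prescribed $s$.

\subsection{Lattice families}

Let $\sigma(\eta)^2$ be the smallest eigenvalue of the covariance matrix of the continuous distribution $P_\eta$.

\begin{Theorem}
\label{Lattice}
\textbf{(a)} \ There is a constant $c_d$, depending only on $d$, such that the following holds with $\epsilon(\eta):=c_d/\sigma(\eta)$. If $x\in\XX\cap\Z^d$ has center $\theta_x$, then for all $\eta\in\R^d$ and $0<s<1$,
\[
	\piZ(x,\eta) \ \le \ \Psi_d\Bigl(\piZ(x,\eta(s))+\epsilon(\eta(s))\Bigr)+\epsilon(\eta) .
\]
If $w$ is a product, then $\Psi_d$ may be replaced with $\Psi_1$.

\noindent\textbf{(b)} \ Theorem~\ref{Lower} remains true with $\piZ$ in place of $\pi$ and $x\in\Z^d$. In addition, $\log w$ can be chosen strictly concave on $\XX$, and the errors $\epsilon((\tau_k,0))$ arbitrarily small.

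\noindent\textbf{(c)} \ Let $d\ge2$ and $\delta>0$. There exist a function $w$ which is strictly log-concave on its compact support, a point $x\in\XX\cap\Z^d$ with center $\theta_x$, a parameter $\eta$ and a number $s\in(0,1)$ such that
\[
	\piZ(x,\eta(s)) \ < \ \delta
	\quad\text{and}\quad
	\piZ(x,\eta) \ > \ 1-\delta .
\]
Both $\eta(s)$ and $\eta$ are jump points of $\piZ(x,\cdot)$ on the ray from $\theta_x$ through $\eta$.
\end{Theorem}

By part~(c), the literal extension of D\"umbgen's Theorem~1(b) to two parameters fails as badly as possible. Parts~(a) and (b) identify its correct replacement for distributions which are spread out in all directions. For example, in the multinomial family with fixed $\eta$, Laplace's method shows that $\epsilon(\eta)$ is of order $n^{-1/2}$. Sharpness refers to the class of all log-concave $w$; it is not claimed for multinomial distributions or tables.

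\section{Examples}
\label{Examples}

\paragraph{Alternating cylinders and cones.}
The following family proves Theorem~\ref{Lower}. Choose $h>0$ such that
\begin{equation}
\label{Choice}
	e^{-h} \ < \ \alpha \quad\text{and}\quad \Psi_d(e^{-h}) \ > \ \beta .
\end{equation}
For an integer $N\ge2$ let
\begin{align*}
	\rho(r) \ &:= \ 1+\sum_{j=1}^m\min\bigl(N^{-2j}r,\,N^{2j}\bigr) , \\
	K \ &:= \ \bigl\{(r,z)\in\R\times\R^{d-1}: -2\le r\le N^{4m},\ |z|\le\rho(r)\bigr\} , \\
	w(r,z) \ &:= \ 1_K(r,z)\exp\bigl(h\min(r,0)\bigr) .
\end{align*}
Since $\rho$ is concave and non-decreasing with $\rho(-2)\ge1/3$, the set $K$ is a convex body and $w$ is log-concave. The observation $x:=(-1,0)$ is an interior point with the unique center $\theta_x=(-h,0)$. We set $\tau_0:=-h$ and
\[
	\tau_k \ := \ -N^{1-2k} , \qquad 1\le k\le2m .
\]
These numbers are increasing if $N>1/h$.

The parameter $(\tau_k,0)$ explores $K$ at the scale $r\approx N^{2k-1}$. For large $N$, the body looks like a cylinder at this scale if $k$ is odd, and like a cone if $k$ is even. So the rescaled first coordinate is nearly exponential in the first case and nearly gamma with shape $d$ in the second. In both cases the p-value is roughly the probability that this coordinate exceeds $h$.

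\paragraph{Two rows of the lattice.}
For Theorem~\ref{Lattice}~(c) with $d=2$, take a number $B>e$, an integer $M\ge2$, the observation $x:=(0,0)$ and the weights
\begin{equation}
\label{Rows}
\begin{split}
	& w(0,0) \ := \ 1 , \qquad w(1,0) \ := \ B , \qquad w(2,0) \ := \ e^2 , \\
	& w(j,1) \ := \ \exp\bigl(-(j-1)^2/M^2\bigr) \quad\text{for} \ 1\le j\le M .
\end{split}
\end{equation}
All other lattice points have weight zero. At the parameter $(-1,0)$, the lower row has unnormalized masses $1$, $B/e$, $1$, and the upper row has total mass less than $\sum_{j\ge1}e^{-j}<1$. At the parameter $(0,0)$, each point of the upper row has mass between $1/e$ and $w(x)=1$. Therefore
\begin{equation}
\label{RowBounds}
	\piZ\bigl(x,(-1,0)\bigr) \ \le \ \frac{3e}{B}
	\qquad\text{and}\qquad
	\piZ\bigl(x,(0,0)\bigr) \ \ge \ 1-\frac{e(B+e^2)}{M} .
\end{equation}

\paragraph{A rectangle.}
For $\beta<1/2$ there is no analogue of \eqref{Sandwich} for convex hulls, not even for products. Let $w$ be the indicator of $[0,1]\times[-1,1]$, and let $x=(\delta,0)$ with $0<\delta<1$. Then $\pi(x,\eta)=P_\eta\{y:\eta^\top(y-x)\le0\}$. As $\tau\downarrow0$, the p-values at the two parameters $(\tau^2,\pm\tau)$ tend to $1/2$. At their midpoint $(\tau^2,0)$ the p-value is at most $\delta$.

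\section{Proofs}
\label{Proofs}

Besides standard facts about convex functions, we use three published results.

\begin{description}
\item[Localization] (Lov\'asz and Simonovits 1993; Kannan et al.\ 1995). Let $H_1,H_2:\R^d\to\R$ be lower semicontinuous and integrable with positive integrals. Then there exist $y_0,y_1\in\R^d$ and an affine function $A:[0,1]\to[0,\infty)$ such that
\[
	\int_0^1A(r)^{d-1}H_i\bigl((1-r)y_0+ry_1\bigr)\,dr \ > \ 0 \quad\text{for} \ i=1,2 .
\]
\item[An envelope] (Kim and Samworth 2016). There are constants $a_d,b_d>0$ such that any upper semicontinuous log-concave density $f$ on $\R^d$, with mean $\mu$ and covariance matrix $\Sigma$, satisfies
\begin{equation}
\label{Envelope}
	f(y) \ \le \ b_d\det(\Sigma)^{-1/2}\exp\bigl(-a_d|\Sigma^{-1/2}(y-\mu)|\bigr) .
\end{equation}
\item[Lattice points] (Davenport 1951). If $B\subset\R^d$ is compact and convex, and $B_I$ is its projection onto the coordinates in $I$, then
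\begin{equation}
\label{Davenport}
	\bigl|\#(B\cap\Z^d)-\vol_d(B)\bigr|
	\ \le \ \sum_{I\subsetneq\{1,\ldots,d\}}\vol_{\#I}(B_I) .
\end{equation}
The term for $I=\emptyset$ is $1_{[B\ne\emptyset]}$. Approximation from inside extends \eqref{Davenport} to all bounded convex sets.
\end{description}

It is convenient to work with $\varphi(p):=1-\Psi_d(1-p)=G_d(-\log(1-p))$. Its derivative is $(-\log(1-p))^{d-1}/(d-1)!$, so $\varphi$ is a convex increasing bijection of $[0,1]$. In particular,
\begin{equation}
\label{Phi}
	\varphi(p) \ \le \ p \quad\text{and}\quad \varphi(qp) \ \le \ q\,\varphi(p)
	\qquad\text{for} \ p,q\in[0,1] .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{Upper}]
Define
\[
	V(y) \ := \ \log w(x)-\log w(y)-\theta_x^\top(y-x) ,
	\qquad
	\ell(y) \ := \ (\eta-\theta_x)^\top(y-x) .
\]
The function $V$ is convex and lower semicontinuous, and $V\ge0$ because $\theta_x$ is a center. For $0<t\le1$ we have $f_{\eta(t)}(y)/f_{\eta(t)}(x)=\exp(t\ell(y)-V(y))$, whence
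\[
	1-\pi(x,\eta(t)) \ = \ P_{\eta(t)}\{V<t\ell\} .
\]
Thus part~(a) follows from Lemma~\ref{Tilt} below.

In part~(b) we have $V(y)=\sum_iV_i(y_i)$ and $\ell(y)=\sum_i\ell_i(y_i)$, where $V_i\ge0$ and $\ell_i$ are the restrictions of $V$ and $\ell$ to the $i$-th coordinate line through $x$. If $X\sim P_{\eta(t)}$, the random variables
\[
	Z_{i,t} \ := \ V_i(X_i)/t-\ell_i(X_i) , \qquad 1\le i\le d ,
\]
are independent, and $\pi(x,\eta(t))=\Pr(\sum_iZ_{i,t}\ge0)$. Apply Lemma~\ref{Tilt} in dimension one, where $\varphi$ is the identity, to $V_i$ and $\ell_i+c$ with any $c\in\R$. The constant $c$ does not change the distributions, so
\[
	\Pr(Z_{i,1}<c) \ \ge \ \Pr(Z_{i,s}<c) .
\]
Hence $Z_{i,1}$ is stochastically smaller than $Z_{i,s}$ for each $i$. By independence the same is true of the sums, which gives $\pi(x,\eta)\le\pi(x,\eta(s))$.
\end{proof}

\begin{Lemma}
\label{Tilt}
Let $V:\R^d\to[0,\infty]$ be convex and lower semicontinuous, and let $\ell$ be affine with $0<\int e^{\ell-V}<\infty$. For $0<t\le1$ let $Q_t$ be the distribution with density proportional to $e^{t\ell-V}$, and let $p(t):=Q_t\{V<t\ell\}$. Then $p(1)\ge\varphi(p(s))$ for $0<s<1$.
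\end{Lemma}

\begin{Lemma}
\label{Needle}
Let $J$ be a nondegenerate compact interval and $V:J\to[0,\infty)$ convex and continuous. Let $\ell$ and $A$ be affine functions on $J$ with $A\ge0$, $A\not\equiv0$. For $0<t\le1$ let $Q_t$ be the distribution on $J$ with density proportional to $A^{d-1}e^{t\ell-V}$, and let $p(t):=Q_t\{V<t\ell\}$. Then $p(1)\ge\varphi(p(s))$ for $0<s<1$.
\end{Lemma}

In the proofs of both lemmas we may assume that $p(s)>0$, and we write
\[
	U \ := \ V-\ell , \qquad W \ := \ V-s\ell .
\]
From $V\ge0$ it follows that
\begin{equation}
\label{Nested}
	W \ \ge \ sU \qquad\text{and}\qquad \{W<0\} \ \subset \ \{U<0\} \ \subset \ \{\ell>0\} .
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{Tilt}]
By \eqref{Envelope} there are constants $c,C>0$ with $U(y)\ge c|y|-C$. Together with \eqref{Nested} this shows that $Q_s$ is well-defined. The convex functions $U$ and $W$ both take negative values. So the sets $\{U=0\}$ and $\{W=0\}$ lie in the boundaries of the convex sets $\{U<0\}$ and $\{W<0\}$, and they have Lebesgue measure zero.

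Suppose first that $V$ is real-valued, hence continuous. If $p(1)<\varphi(p(s))$, choose $q\in(0,p(s))$ with $p(1)<\varphi(q)$. The functions
\[
	H_1 \ := \ \bigl(1_{[W<0]}-q\bigr)e^{-W} ,
	\qquad
	H_2 \ := \ \bigl(\varphi(q)-1_{[U\le0]}\bigr)e^{-U}
\]
are lower semicontinuous and integrable with positive integrals. Take $y_0$, $y_1$ and $A$ from the localization lemma, and compose $V$ and $\ell$ with $r\mapsto(1-r)y_0+ry_1$. This gives an instance of Lemma~\ref{Needle} on $J=[0,1]$ whose probabilities $\tilde p(t)$ satisfy $\tilde p(s)>q$ and $\tilde p(1)<\varphi(q)$. That contradicts Lemma~\ref{Needle}.

For general $V$ consider $V_n(y):=\inf_z\bigl(V(z)+n|y-z|\bigr)$. These functions are nonnegative, real-valued and convex, and they increase pointwise to $V$. For large $n$, the minorant $\ell(y)+c|y|-C$ of $V$ is $n$-Lipschitz, so it is a minorant of $V_n$, too. Then
\[
	e^{t\ell(y)-V_n(y)} \ \le \ e^{t(\ell(y)-V_n(y))} \ \le \ e^{t(C-c|y|)}
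	\quad\text{for} \ t\in\{s,1\} .
\]
Moreover, $1_{[V_n<t\ell]}\to1_{[V<t\ell]}$ outside the null set $\{V=t\ell\}$. By dominated convergence, the inequality for $V_n$ passes to $V$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Needle}]
Like the proof of D\"umbgen's Theorem~1(b), the argument compares the log-density with one of its chords and uses monotone likelihood ratios. We combine this with a dilation, which maps one acceptance interval onto the other at its right end and isolates the effect of the weight $a:=A^{d-1}$.

\smallskip\noindent\textit{Step 1: Normalization.}
After a reflection, $\ell$ is non-decreasing. The sets $\{W<0\}\subset\{U<0\}$ are intervals of positive length, and after a translation, $\inf\{U<0\}=0$. Put
\[
	v \ := \ \sup\{W<0\} , \qquad u \ := \ \sup\{U<0\} , \qquad R \ := \ \max J ,
\]
so that $0<v\le u\le R$. Let $q_t:=Q_t((0,R))$. Since $dQ_1/dQ_s$ is non-decreasing, $q_s\le q_1$. If $u=R$, then $p(1)=q_1\ge q_s\ge p(s)\ge\varphi(p(s))$. So let $u<R$, in which case $U(u)=W(v)=0$.

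For positive integrable functions $b$ on $(0,R)$ define
\[
	F[b] \ := \ \int_0^ub\,e^{-U}\Big/\int_0^Rb\,e^{-U} .
\]
Then $p(1)=q_1F[a]$. Since likelihood ratio order implies stochastic order,
\begin{equation}
\label{MLR}
	F[b_2] \ \le \ F[b_1] \quad\text{whenever $b_2/b_1$ is non-decreasing} .
\end{equation}

\smallskip\noindent\textit{Step 2: Dilation.}
Write $W(r)-U(r)=(1-s)\ell(r)=c_0+c_1r$. By \eqref{Nested} and the monotonicity of $\ell$, we have $c_0,c_1\ge0$ and $c_0+c_1v>0$. Thus $U(v)=-(c_0+c_1v)<0$ and $v<u$. Let
\[
	\lambda \ := \ \frac uv \ > \ 1 , \qquad
	\kappa \ := \ \frac{c_0+c_1v}{u-v} , \qquad
	D(r) \ := \ U(r)-\kappa(r-u) .
\]
Since $\kappa(\lambda-1)=c_0/v+c_1\ge c_1$, the number $\kappa':=(\kappa+c_1)/\lambda$ satisfies $\kappa'\le\kappa$.

The function $D$ is convex with $D(v)=D(u)=0$, so $D\ge0$ outside $(v,u)$. We claim that
\begin{equation}
\label{Crossing}
	D(r) \ \le \ D(r/\lambda) \quad\text{for} \ 0\le r\le u ,
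	\qquad
	D(r/\lambda) \ \le \ D(r) \quad\text{for} \ u\le r\le R .
\end{equation}
In the first case, $r\in[r/\lambda,u]$ and $r/\lambda\le v$, whence $D(r)\le\max(D(r/\lambda),0)=D(r/\lambda)$. In the second case, $r/\lambda\in[v,r]$, whence $D(r/\lambda)\le\max(0,D(r))=D(r)$.

Up to an additive constant, $W(r/\lambda)$ equals $D(r/\lambda)+\kappa'r$. With $a_\lambda(r):=a(r/\lambda)$, a change of variables yields
\[
	\frac{p(s)}{q_s} \ \le \ \frac{Q_s((0,v))}{Q_s((0,R))}
	\ = \ \frac{\int_0^ua_\lambda(r)\,e^{-D(r/\lambda)-\kappa'r}\,dr}
		{\int_0^{\lambda R}a_\lambda(r)\,e^{-D(r/\lambda)-\kappa'r}\,dr} .
\]
Remove the range $(R,\lambda R)$ from the denominator, and then replace $D(r/\lambda)$ with $D(r)$. By \eqref{Crossing}, the second operation raises the integrand on $(0,u)$ and lowers it on $(u,R)$. So neither operation decreases the ratio, and we arrive at
\begin{equation}
\label{Dilated}
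	\frac{p(s)}{q_s} \ \le \ F\bigl[r\mapsto a_\lambda(r)e^{(\kappa-\kappa')r}\bigr] \ \le \ F[a_\lambda] ,
\end{equation}
where the last step uses \eqref{MLR}.

\smallskip\noindent\textit{Step 3: The weight.}
We show that
\begin{equation}
\label{Weight}
	F[a] \ \ge \ \varphi\bigl(F[a_\lambda]\bigr) .
\end{equation}
Note that $A>0$ on $(0,R)$. If $A$ is non-increasing, then
\[
	\frac{A(r/\lambda)}{A(r)} \ = \ \frac1\lambda+\Bigl(1-\frac1\lambda\Bigr)\frac{A(0)}{A(r)}
\]
is non-decreasing. So $F[a]\ge F[a_\lambda]\ge\varphi(F[a_\lambda])$ by \eqref{MLR} and \eqref{Phi}.

Now let $A$ be non-decreasing. Then $F[a_\lambda]\le F[1]$ by \eqref{MLR}. To bound $F[a]$ we compare with the exponential distribution, a standard device in reliability theory (Barlow and Proschan 1975). Let $Y$ have density proportional to $e^{-U}$ on $(0,R)$, and let $\Lambda(r):=-\log\Pr(Y>r)$. Then $\Lambda(Y)$ is standard exponential and $F[1]=1-e^{-\Lambda(u)}$. A log-concave density has a log-concave survival function, so $\Lambda$ is convex with $\Lambda(0)=0$. Consequently,
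\[
	\frac{A(r)}{\Lambda(r)} \ = \ \frac{A(r)}{r}\cdot\frac{r}{\Lambda(r)}
\]
is a product of two positive non-increasing functions on $(0,R)$. By \eqref{MLR},
\[
	F[a] \ \ge \ F[\Lambda^{d-1}]
	\ = \ \frac{\int_0^{\Lambda(u)}z^{d-1}e^{-z}\,dz}{\int_0^\infty z^{d-1}e^{-z}\,dz}
	\ = \ G_d(\Lambda(u)) \ = \ \varphi(F[1]) \ \ge \ \varphi\bigl(F[a_\lambda]\bigr) .
\]
This proves \eqref{Weight}.

Finally, \eqref{Weight}, \eqref{Phi} and \eqref{Dilated} give
\[
	p(1) \ = \ q_1F[a] \ \ge \ q_s\,\varphi\bigl(F[a_\lambda]\bigr)
	\ \ge \ \varphi\bigl(q_sF[a_\lambda]\bigr) \ \ge \ \varphi(p(s)) . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Lower}]
We use the first family of Section~\ref{Examples}, fix $k\in\{1,\ldots,2m\}$ and let $N\to\infty$. Consider parameters
\[
	\eta_N \ := \ \bigl(\tau_k,\,N^{1-k}\zeta_N\bigr) ,
\]
where $\zeta_N\in\R^{d-1}$ is arbitrary for odd $k$, while $\zeta_N=0$ for even $k$. Substitute $r=N^{2k-1}u$ and $z=N^{k-1}v$. Then $K$ becomes the set $K_N$ of all $(u,v)$ with $-2N^{1-2k}\le u\le N^{4m-2k+1}$ and
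\[
	|v| \ \le \ \rho_N(u) \ := \ N^{1-k}+\sum_{j=1}^m\min\bigl(N^{k-2j}u,\,N^{2j+1-k}\bigr) .
\]
The density $f_{\eta_N}$ becomes proportional to
\[
	g_N(u,v) \ := \ 1_{K_N}(u,v)\exp\bigl(hN^{2k-1}\min(u,0)-u+\zeta_N^\top v\bigr) ,
\]
and the value of $g_N$ at the observation is $\exp(-h+N^{1-2k})\to e^{-h}$.

For fixed $u>0$, exactly one term of $\rho_N(u)$ does not tend to zero. It is the constant $1$ if $k=1$, the term $\min(Nu,1)$ if $k\ge3$ is odd, and the term $\min(u,N)$ if $k$ is even. Hence
\[
	\rho_N(u) \ \to \ \rho_\infty(u) \ := \ \begin{cases}
		1 & \text{if $k$ is odd} , \\
		u & \text{if $k$ is even} .
	\end{cases}
\]
Moreover, $\rho_N(u)\le(m+1)(1+|u|)$ for all $k$, and $\rho_N(u)\le(m+1)(1+|u|/N)$ for odd $k$.

Suppose first that $\zeta_N\to\zeta$. Then, almost everywhere,
\[
	g_N(u,v) \ \to \ g(u,v) \ := \ 1_{[u>0,\,|v|<\rho_\infty(u)]}\exp(-u+\zeta^\top v) .
\]
By the bounds on $\rho_N$, for large $N$ the functions $g_N$ are dominated by a constant multiple of the integrable function $e^{-u/2}1_{[u\ge-1,\,|v|\le(m+1)(1+|u|)]}$. Since $\{g=e^{-h}\}$ is a null set,
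\[
	\pi(x,\eta_N) \ \to \ \pi_\infty \ := \ \int1_{[u-\zeta^\top v\ge h]}\,g\Big/\int g .
\]
If $k$ is even, then $\zeta=0$ and the marginal density of $u$ is proportional to $u^{d-1}e^{-u}$. Thus $\pi_\infty=1-G_d(h)=\Psi_d(e^{-h})$. If $k$ is odd, then $u$ is standard exponential and independent of $v$. Since the probability of $u\ge c$ is at most $e^{-c}$ for every real $c$,
\[
	\pi_\infty \ \le \ \frac{\int_{|v|<1}e^{-h-\zeta^\top v}e^{\zeta^\top v}\,dv}{\int_{|v|<1}e^{\zeta^\top v}\,dv}
	\ = \ e^{-h}\,\frac{\int_{|v|<1}dv}{\int_{|v|<1}\cosh(\zeta^\top v)\,dv} \ \le \ e^{-h} .
\]

Next suppose that $k$ is odd and $|\zeta_N|\to\infty$. For any $\eta$ and $y_0\in\XX$, log-concavity gives $\sqrt{f_\eta(y)f_\eta(y_0)}\le f_\eta((y+y_0)/2)$, and therefore
\[
	\pi(x,\eta) \ \le \ \sqrt{f_\eta(x)}\int\sqrt{f_\eta(y)}\,dy \ \le \ 2^d\sqrt{f_\eta(x)/f_\eta(y_0)} .
\]
Since $\rho_N(1)\ge1$, the point $(u,v)=(1,\zeta_N/(2|\zeta_N|))$ belongs to $K_N$. There $g_N$ equals $\exp(|\zeta_N|/2-1)\to\infty$, so $\pi(x,\eta_N)\to0$.

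Both arguments also apply along subsequences, and every subsequence of $(\zeta_N)$ has a further subsequence of one of the two types. We conclude that
\begin{align*}
	\limsup_{N\to\infty}\ \sup_{\zeta\in\R^{d-1}}\pi\bigl(x,(\tau_k,\zeta)\bigr) \ &\le \ e^{-h}
		&&\text{for odd} \ k , \\
	\lim_{N\to\infty}\pi\bigl(x,(\tau_k,0)\bigr) \ &= \ \Psi_d(e^{-h})
		&&\text{for even} \ k .
\end{align*}
In view of \eqref{Choice}, this implies \eqref{Oscillation} for large $N$. For $\gamma\in[\alpha,\beta]$, the set $C_\gamma(x)$ contains the $m+1$ points $(\tau_0,0),(\tau_2,0),\ldots,(\tau_{2m},0)$. It misses the hyperplanes $\{\tau_k\}\times\R^{d-1}$ with odd $k$, and these separate any two of the points.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Lattice}]
By Theorem~\ref{Upper}, part~(a) follows once we know that
\begin{equation}
\label{Discretization}
	\bigl|\piZ(x,\eta)-\pi(x,\eta)\bigr| \ \le \ c_d/\sigma(\eta) \quad\text{for all} \ \eta .
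\end{equation}
Taking $c_d\ge1$, we may assume that $\sigma:=\sigma(\eta)\ge1$. Let $f:=f_\eta$ have mean $\mu$ and covariance matrix $\Sigma$, and put $L:=b_d\det(\Sigma)^{-1/2}$. By \eqref{Envelope}, the set $\{f>t\}$ is empty for $t\ge L$. For $0<t<L$ it lies in the ellipsoid
\[
	\bigl\{y:|\Sigma^{-1/2}(y-\mu)|\le a_d^{-1}\log(L/t)\bigr\} .
\]
The projection of this ellipsoid onto the coordinates in $I$ has volume at most $C\log(L/t)^{\#I}\det(\Sigma_{II})^{1/2}$. Here $\Sigma_{II}$ is the principal submatrix, an empty determinant equals one, and $C,C',C''$ denote constants depending only on $d$. Let $E\subset\R^d$ be convex. Applying \eqref{Davenport} to $E\cap\{f>t\}$ and integrating over $t\in(0,L)$ gives
\[
	\Bigl|\sum_{y\in E\cap\Z^d}f(y)-\int_Ef\Bigr|
	\ \le \ C'\sum_{I\subsetneq\{1,\ldots,d\}}\Bigl(\frac{\det\Sigma_{II}}{\det\Sigma}\Bigr)^{1/2}
	\ \le \ C'\sum_{I\subsetneq\{1,\ldots,d\}}\sigma^{\#I-d} \ \le \ \frac{C''}{\sigma} ,
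\]
because $\det\Sigma_{II}$ is at most the product of the $\#I$ largest eigenvalues of $\Sigma$. Let $S:=\sum_{y\in\Z^d}f(y)$, $p:=1-\pi(x,\eta)$ and $p':=1-\piZ(x,\eta)$. The choices $E=\R^d$ and $E=\{f>f(x)\}$ show that $|S-1|$ and $|p'S-p|$ are at most $C''/\sigma$. Hence $|p'-p|\le p'|1-S|+|p'S-p|\le2C''/\sigma$, which proves \eqref{Discretization}.

For part~(b), fix $w$, $K$, $x=(-1,0)$ and $\tau_0,\ldots,\tau_{2m}$ as in the proof of Theorem~\ref{Lower}, such that \eqref{Oscillation} holds. For integers $n\ge1$ let
\[
	w_n(y) \ := \ w(y/n)\exp\bigl(-|y/n-x|^2/n\bigr) .
\]
This function is strictly log-concave on $nK$, and the lattice point $nx$ has center $\theta_x/n$. Let $\pi_n(\eta)$ be the lattice p-value for $w_n$ at the observation $nx$ and the parameter $\eta/n$. Equivalently, it is the p-value of $x$ for the masses $w(y)\exp(\eta^\top y-|y-x|^2/n)$ on the grid $K\cap n^{-1}\Z^d$.

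If $\eta_n\to\eta\ne\theta_x$, then $x$ does not maximize $f_\eta$, so $\{f_\eta=f_\eta(x)\}$ is a null set. Now $\pi_n(\eta_n)$ is a ratio of two Riemann sums. The corresponding step functions converge boundedly outside this null set and the boundary of $K$. Thus $\pi_n(\eta_n)\to\pi(x,\eta)$.

If $|\eta_n|\to\infty$, choose $r_0>0$ such that $K$ contains the closed ball of radius $3r_0$ around $x$. For large $n$, the ball of radius $r_0$ around $x+2r_0\eta_n/|\eta_n|$ contains at least a fixed fraction of the grid points in $K$. Each of them has mass at least a constant times $e^{r_0|\eta_n|}$ times the mass of $x$. Every point counted in the p-value has at most the mass of $x$. Hence $\pi_n(\eta_n)=O(e^{-r_0|\eta_n|})\to0$.

By the same subsequence argument as before, the strict inequalities \eqref{Oscillation} hold for $\pi_n$ when $n$ is large. This is the assertion for $w_n$, $nx$ and the numbers $\tau_k/n$. Finally, for fixed $\eta$, the covariance matrix belonging to $w_n$ and $\eta/n$, divided by $n^2$, converges to that of $P_\eta$. So the errors at the parameters $(\tau_k/n,0)$ are $O(1/n)$.

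For part~(c), let $d=2$ first. We extend the weights \eqref{Rows} to the convex hull $T$ of the two rows, which contains no further lattice points. In each row the sequence $\log w(y)$ is strictly concave. So for small $\gamma>0$, the sequence $\log w(y)+\gamma|y|^2$ is concave in each row. Let $\psi$ be the least concave majorant of these values on $T$. It is piecewise linear, and it interpolates the values because both rows lie on edges of $T$. Thus
\[
	w(y) \ := \ 1_T(y)\exp\bigl(\psi(y)-\gamma|y|^2\bigr)
\]
extends \eqref{Rows} and is strictly log-concave on $T$. Since $\log w$ is Lipschitz on $T$ and $0\le y_2\le y_1$ there, $\theta_x:=(-\tau,0)$ is a center for $x=(0,0)$ if $\tau>1$ is large enough.

Take $\eta:=(0,0)$ and $s:=1-1/\tau$, so that $\eta(s)=(-1,0)$. The two inequalities follow from \eqref{RowBounds} by choosing first $B$ and then $M$ large. Along the ray, the point $(2,0)$ overtakes $x$ in probability at $\eta(s)$, and the point $(1,1)$ does so at $\eta$. No point falls behind $x$, because $y_1\ge0$ on $T$. So both parameters are jump points.

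For $d>2$, multiply $w$ by $1_{[|z|\le1/2]}e^{-|z|^2}$, where $z$ consists of the remaining coordinates, and extend $x$, $\theta_x$ and $\eta$ by zeros. This leaves the lattice p-values unchanged.
\end{proof}

\end{document}
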